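# How Much Price Stability Can a Reserve Buy? Network-Independent Bounds for Convex Energy Markets with Capped Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalizing the multipliers of a dispatch problem amounts to giving the system operator a reserve, and has been proposed as a way to stabilize prices. We ask how stable prices can be made, with a reserve of given size, when demand moves. The market is convex, with $n$ buses, fixed price bids, no intertemporal constraints on generation, and prices in $[0,P]$. In each period the reserve can inject or absorb a total of $\beta$, at any buses. If prices depend only on current demand, as with any fixed penalty, the best $\ell_1$-to-$\ell_\infty$ Lipschitz constant is of order $nP/\beta$ in the worst market. We show that memory removes the factor $n$. Clearing within a band around the previous price gives the constant $2P/\beta$, for every such market and every demand trajectory. No rule that uses only the past can guarantee less than $nP/((n+1)\beta)$. When demand follows a known ramp of total size $D$, the reserve can be split among the buses so that every nodal price has total variation at most $P\sqrt{D/(2\beta)}$. Four-bus rings show that this bound is optimal up to an additive $2P$. For lossless batteries with limited energy a cube-root term appears, whose order is also optimal.

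## 1 Introduction

Prices in energy markets are Lagrange multipliers of a problem solved by an independent system operator (ISO). When that problem is a linear program, they are step functions of the data. An arbitrarily small change in load can move a price from its floor to its cap. On a meshed network this can happen many times while demand rises steadily.

Luna, Sagastizábal, Filiberti, Gabriel and Solodov [12] regularize the ISO problem by subtracting a penalty $\beta h$ from its dual objective; see [10] for a related stabilization of multipliers. They show that, when $h$ is the $\ell_\infty$-norm, this gives the ISO an out-of-market reserve of total size $\beta$, for instance a battery. For fixed data, letting $\beta\to0$ selects a multiplier of least norm, which they interpret as a stabilization of the price signal. Their construction suggests a quantitative question that seems not to have been considered. *If the ISO owns such a reserve and the data move, how stable can it keep prices that exactly clear the remaining market?*

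Several lines of work are related. A quadratic penalty gives Lipschitz prices [15]. In the present norms its constant is proportional to the number of buses. The $\varepsilon$-subdifferential is Lipschitz in a dimension-free sense [7], but its elements are only approximate prices. The Brøndsted–Rockafellar theorem [2] corrects each of them to an exact price for nearby data, without controlling how the corrections vary. Price steps are smoothed by interpolation in [11]. The effect of storage on prices is studied in [3], and a computational model for siting it to reduce volatility is given in [14]. Jantschgi, Nax, Pradelski and Pycia [8] minimize the volatility of a scalar price confined to a moving clearing interval.

We obtain bounds that do not depend on the size, topology or conditioning of the network. Throughout, the market is convex, price bids are fixed, and prices lie in $[0,P]$.

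- *Without forecasts*, a price band achieves the Lipschitz constant $2P/\beta$, provided the reserve can be moved between buses (Theorem 6). This is optimal within a factor $2(n+1)/n$. In the worst market every memoryless rule, and hence every fixed penalty, has constant at least $nP/(4\beta)$ (Proposition 3).
- *With a known trajectory*, a fixed split of the reserve bounds the variation of every nodal price by $P\sqrt{D/(2\beta)}$ (Corollary 8). Here $D$ measures the curvature of the trajectory and equals the total change in demand for a ramp. The leading constant is exact already on four buses (Theorem 11).
- *For batteries with limited energy*, again with a known trajectory, we find the optimal exponents in power and in energy (Corollary 9 and Theorem 11).

A step of our band rule is a step of the Boxstep method [13], whose primal form is familiar from stabilized column generation [5]. The same step has recently been analyzed for a fixed objective as the ball-proximal method [6], [16]. Tracking estimates for such steps, in terms of the distance to a drifting solution set, appear in [4]. Here the solution set can jump by $P$ under arbitrarily small changes in demand. What is new is a uniform bound on the *imbalance*, valid along every trajectory.

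Section 2 describes the market and gives two lower bounds. Section 3 analyzes the price band. Section 4 treats known trajectories, and Section 5 shows that its estimates are sharp. We close with some open questions.

## 2 The market and its reserve

### 2.1 The general setting

For a vector $u\in\mathbb R^n$ of nodal demands, the ISO solves

$$
V(u):=\left\{\begin{array}{ll}\min\limits_{y,\zeta} & c^\top y+P\,\mathbf 1^\top\zeta\\ \text{s.t.} & y\in Y,\quad \zeta\ge0\\ & By+\zeta\ge u\qquad(\pi).\end{array}\right. \tag{1}
$$

The nonempty polyhedron $Y$ describes generation and transmission, and $c^\top y$ is bounded below on it. Surplus energy can be discarded, and load $\zeta$ can be shed at the cap $P>0$. The set of clearing prices is the subdifferential $\partial V(u)$.

An offered quantity $g_j$ can also be treated as moving data. It suffices to include the bound on the dispatch $l_j$ as a row $-l_j\ge-g_j$, whose multiplier is the marginal rent of [12].

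Our upper bounds use only the following property of (1), assumed from now on.

**Assumption 1 (Convex market with capped prices)** *The function $V:\mathbb R^n\to\mathbb R$ is convex, and $\partial V(u)\subset[0,P]^n$ for all $u$.* □

We use standard facts from [17]. The map $\partial V$ has nonempty compact convex values and a closed graph. It is monotone: $(u-u')^\top(\pi-\pi')\ge0$ whenever $\pi\in\partial V(u)$ and $\pi'\in\partial V(u')$. For the conjugate $V^*$ we have $V(u)+V^*(\pi)\ge u^\top\pi$. Equality is equivalent to $\pi\in\partial V(u)$, and also to $u\in\partial V^*(\pi)$.

For a demand $b$ and a finite convex penalty $h$, the regularized dual problem of [12, Proposition 14] reads

$$\max_\pi\ b^\top\pi-V^*(\pi)-\beta h(\pi). \tag{2}$$

Its solutions are characterized by $\pi\in\partial V(b-s)$ for some $s\in\beta\,\partial h(\pi)$. The vector $s$ is the reserve, and $\|s\|_1\le\beta$ when $h=\|\cdot\|_\infty$. We keep this reserve but let the ISO use it freely.

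**Definition 2 (Clearing paths and pricing rules)** A *clearing path* for demands $b_0,\dots,b_T$ is a sequence $(\pi_t,s_t)$ with

$$\pi_t\in\partial V(b_t-s_t),\qquad t=0,\dots,T.$$

It has *reserve* $\beta>0$ if $\|s_t\|_1\le\beta$ for all $t$. It has *sensitivity* $L$ if

$$\|\pi_t-\pi_{t-1}\|_\infty\le L\|b_t-b_{t-1}\|_1,\qquad t=1,\dots,T.$$

A *rule* assigns a clearing path to each trajectory, and may depend on $V$. It has reserve $\beta$ and sensitivity $L$ if all its paths do. It is *memoryless* if $(\pi_t,s_t)$ is a fixed function of $b_t$, and *causal* if $(\pi_t,s_t)$ depends only on $b_0,\dots,b_t$. □

### 2.2 The limits of fixed penalties

With any fixed tie-breaking, (2) defines a memoryless rule. If $V$ and $h$ are polyhedral, its price is still a step function of $b$. A quadratic penalty removes the steps, at a cost that grows with $n$. This cost is unavoidable without memory, even for the $n$ separate markets

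$$V_n(u):=P\sum_{i=1}^n\max(u_i,0).$$

**Proposition 3 (Memoryless and causal rules)** *The following holds for every $\beta>0$.*

*(i) With $h(\pi)=\frac1{nP}\|\pi-\frac P2\mathbf 1\|_2^2$, problem (2) defines a memoryless rule with reserve $\beta$ and sensitivity $nP/(2\beta)$.*

*(ii) For $V_n$, a memoryless rule with reserve $\beta$ and sensitivity $L$ has $L\ge nP/(4\beta)$.*

*(iii) For $V_n$, a causal rule with reserve $\beta$ and sensitivity $L$ has $L\ge\frac n{n+1}\,P/\beta$.*

*Proof.* In item (i), $s=\frac{2\beta}{nP}(\pi-\frac P2\mathbf 1)$, so $\|s\|_1\le\beta$. For two demands $b,b'$, monotonicity gives

$$\tfrac{2\beta}{nP}\|\pi-\pi'\|_2^2\le(b-b')^\top(\pi-\pi')\le\|b-b'\|_1\|\pi-\pi'\|_\infty,$$

and the claim follows from $\|\cdot\|_\infty\le\|\cdot\|_2$.

For item (ii), suppose $L<nP/(4\beta)$ and choose $\varepsilon>2\beta/n$ with $2\varepsilon L<P$. For $b\in\{-\varepsilon,\varepsilon\}^n$, call the pair $(b,i)$ *supported* if $b_i=\varepsilon$ and $\pi_i(b)<P$, or if $b_i=-\varepsilon$ and $\pi_i(b)>0$. In both cases $|s_i(b)|\ge\varepsilon$.

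If $b$ and $b'$ differ only in component $i$, their prices differ by less than $P$. Hence $(b,i)$ or $(b',i)$ is supported. So at least half of all pairs are supported, and some $b$ has $\|s(b)\|_1\ge n\varepsilon/2>\beta$, a contradiction.

For item (iii), take $\gamma>\beta$ and $b_0=(\gamma/n)\mathbf 1$. Some $i$ has $s_{0,i}<\gamma/n$, so $\pi_{0,i}=P$. Obtain $b_1$ by changing that component to $-\gamma$. Then $\pi_{1,i}=0$, and therefore $P\le L\gamma(1+1/n)$. Let $\gamma\downarrow\beta$. ■

## 3 A dual ISO with memory

We now replace the penalty by a band around the previous price. Given $\pi_{t-1}$ and a half-width $\rho_t>0$, the ISO solves

$$
\left\{\begin{array}{ll}\max\limits_\pi & b_t^\top\pi-V^*(\pi)\\ \text{s.t.} & \|\pi-\pi_{t-1}\|_\infty\le\rho_t.\end{array}\right. \tag{3}
$$

The corresponding primal problem is

$$\min_s\ V(b_t-s)+\pi_{t-1}^\top s+\rho_t\|s\|_1. \tag{4}$$

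For the market (1), this is a linear program. At every bus, the reserve offers to sell at the last price plus $\rho_t$ and to buy at the last price minus $\rho_t$. Problem (4) places no limit on the volume traded. We shall prove that the volume nevertheless stays small.

**Lemma 4 (Solution to the band problems)** *Suppose $V^*(\pi_{t-1})<\infty$. Then (3) and (4) are solvable, and any pair of solutions $(\pi_t,s_t)$ satisfies*

$$\pi_t\in\partial V(b_t-s_t),\qquad s_t^\top(\pi_t-\pi_{t-1})=\rho_t\|s_t\|_1. \tag{5}$$

*Proof.* For any $s$ and any $\pi$ feasible in (3),

$$b_t^\top\pi-V^*(\pi)\le V(b_t-s)+\pi^\top s\le V(b_t-s)+\pi_{t-1}^\top s+\rho_t\|s\|_1.$$

Both inequalities are equalities exactly when $(\pi,s)$ satisfies (5). The first one, written for $\pi=\pi_{t-1}$, shows that the objective of (4) is coercive. At a minimizer $s$ there is $\pi\in\partial V(b_t-s)$ with $\pi-\pi_{t-1}\in\rho_t\,\partial\|\cdot\|_1(s)$. This pair is feasible and satisfies (5), so the optimal values coincide. ■

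Fix $L>0$ and numbers $a_t\ge\|b_t-b_{t-1}\|_1$. The *band rule* starts from a pair with $\pi_0\in\partial V(b_0-s_0)$ and solves (3)–(4) with $\rho_t=La_t$. Ties are broken arbitrarily. If $a_t=0$, the previous pair is repeated. Such periods can be deleted, so in the proofs all $a_t$ are positive. We write

$$r:=P/L,\qquad \gamma_t:=\|s_t\|_1,\qquad v_t:=\pi_t-\pi_{t-1},\qquad u_t:=b_t-s_t.$$

The first estimate below extends to moving demand the monotonicity of gradient norms in [6, Theorem 3]. The second says that a large reserve over an interval requires a large reserve at its beginning.

**Lemma 5 (Two estimates for the reserve)** *The following holds for the band rule.*

*(i) $\gamma_j\le\gamma_{j-1}+a_j$ for all $j\ge1$.*

*(ii) Fix $t$, and set $x_k:=a_{k+1}+\dots+a_t$ for $0\le k\le t$. Then*

$$H_k:=\sum_{j=k+1}^t a_j\bigl(\gamma_j-\min(r,x_{j-1})\bigr)\le r\gamma_k. \tag{6}$$

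*Proof.* By (5) and the monotonicity relation $(u_j-u_{j-1})^\top v_j\ge0$,

$$La_j\gamma_j=s_j^\top v_j\le(s_{j-1}+b_j-b_{j-1})^\top v_j\le(\gamma_{j-1}+a_j)La_j.$$

This proves item (i).

For item (ii), the inclusions $u_j\in\partial V^*(\pi_j)$ give

$$u_k^\top(\pi_t-\pi_k)\le V^*(\pi_t)-V^*(\pi_k)=\sum_{j=k+1}^t\bigl(V^*(\pi_j)-V^*(\pi_{j-1})\bigr)\le\sum_{j=k+1}^t u_j^\top v_j.$$

Substituting $u_j=b_j-s_j$, using (5) and summing by parts, we obtain

$$
\begin{aligned}
L\sum_{j=k+1}^t a_j\gamma_j&\le\sum_{j=k+1}^t(b_j-b_k)^\top v_j+s_k^\top(\pi_t-\pi_k)\\
&=\sum_{j=k+1}^t(b_j-b_{j-1})^\top(\pi_t-\pi_{j-1})+s_k^\top(\pi_t-\pi_k).
\end{aligned}
$$

The cap and the bands imply $\|\pi_t-\pi_{j-1}\|_\infty\le L\min(r,x_{j-1})$ and $\|\pi_t-\pi_k\|_\infty\le Lr$. Dividing by $L$ gives (6). ■

**Theorem 6 (A price band needs a bounded reserve)** *Under Assumption 1, suppose $\|s_0\|_1\le P/L$, for example $s_0=0$. For every demand trajectory, the band rule satisfies*

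$$\|s_t\|_1\le 2P/L\qquad\text{for all }t.$$

*In particular, the choices $s_0=0$, $L=2P/\beta$ and $a_t=\|b_t-b_{t-1}\|_1$ give a causal rule with reserve $\beta$ and sensitivity $2P/\beta$.*

*Proof.* Fix $t$ and use the notation of Lemma 5. We first show that

$$H_k\le r^2\qquad\text{for }0\le k\le t. \tag{7}$$

Otherwise, let $k$ be the smallest index with $H_k>r^2$. By (6), $\gamma_k>r$. Since $\gamma_0\le r$, we have $k\ge1$. But then

$$H_{k-1}=H_k+a_k\bigl(\gamma_k-\min(r,x_{k-1})\bigr)>r^2,$$

contradicting the choice of $k$.

Now suppose that $R:=\gamma_t>2r$. Lemma 5(i) gives $\gamma_j\ge R-x_j$ for $j\le t$. In particular $x_0>r$, while $x_t=0$. Let $k<t$ be the largest index with $x_k\ge r$, and put $\xi:=x_{k+1}<r$.

For $j\ge k+2$ we have $x_{j-1}<r$, so the $j$th term of $H_k$ is at least

$$a_j(R-x_j-x_{j-1})=Ra_j-(x_{j-1}^2-x_j^2).$$

These lower bounds add up to $R\xi-\xi^2$. Since $a_{k+1}\ge r-\xi$ and $R-\xi-r>0$, the term $j=k+1$ is at least $(r-\xi)(R-\xi-r)$. Therefore

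$$H_k\ge R\xi-\xi^2+(r-\xi)(R-\xi-r)=rR-r^2>r^2,$$

which contradicts (7). ■

Proposition 3 and Theorem 6 determine the worst-case sensitivity up to absolute constants. It is of order $nP/\beta$ without memory and of order $P/\beta$ with it.

The result also applies to the quantity withholding discussed in [12]. Suppose offered quantities are among the moving data, and the only change between two periods is that one agent withholds $\delta$ units. Then no price or rent moves by more than $2P\delta/\beta$ in that period.

The reserve must be allowed to move between buses. If it is split before the trajectory is known, some bus of $V_n$ receives at most $\beta/n$. Moving the demand there from just below $-\beta/n$ to just above $\beta/n$ then forces $L\ge nP/(2\beta)$.

## 4 Using a forecast

Suppose now that $b_0,\dots,b_T$ are known in advance, with $T\ge1$. We measure the instability of the price at bus $i$ by

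$$\operatorname{Var}_i(\pi):=\sum_{t=1}^T|\pi_{t,i}-\pi_{t-1,i}|.$$

On a ramp, Theorem 6 bounds this quantity linearly in the size of the ramp. We shall see that the square root suffices.

For a trajectory $x=(x_0,\dots,x_T)$ of vectors or scalars, define

$$(Ax)_t:=2x_t-x_{t-1}-x_{t+1},\qquad x_{-1}:=x_0,\quad x_{T+1}:=x_T.$$

With $\langle\sigma,x\rangle:=\sum_{t=0}^T\sigma_t^\top x_t$, summation by parts gives

$$\langle\sigma,Ax\rangle=\sum_{t=1}^T(\sigma_t-\sigma_{t-1})^\top(x_t-x_{t-1}). \tag{8}$$

The *size* of the demand trajectory is

$$D:=\frac T2\sum_{t=0}^T\|(Ab)_t\|_1.$$

For a *ramp*, meaning that $b_t$ is affine in $t$, we have $D=\|b_T-b_0\|_1$. For equally spaced samples of a fixed $C^2$ load curve, $D$ stays bounded as $T$ grows.

The next result allows any convex restrictions on the reserve, including those that link different periods.

**Theorem 7 (Curvature of prices is bounded by curvature of demand)** *Under Assumption 1, let $\mathcal S\subset(\mathbb R^n)^{T+1}$ be nonempty, compact and convex. Every demand trajectory of size $D$ has a clearing path with $s\in\mathcal S$ and*

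$$\max_{\sigma\in\mathcal S}\ \langle\sigma,A\pi\rangle\le PD/T. \tag{9}$$

*Proof.* On the compact convex set $\mathcal S\times([0,P]^n)^{T+1}$, consider the multifunction

$$(s,\pi)\ \mapsto\ \Bigl(\arg\max_{\sigma\in\mathcal S}\langle\sigma,A\pi\rangle\Bigr)\times\prod_{t=0}^T\partial V(b_t-s_t).$$

It maps this set into itself, and has nonempty convex values and a closed graph. By Kakutani's theorem [9] it has a fixed point $(s,\pi)$, which is a clearing path. By (8) and monotonicity, $\langle b-s,A\pi\rangle\ge0$. Hence

$$\max_{\sigma\in\mathcal S}\langle\sigma,A\pi\rangle=\langle s,A\pi\rangle\le\langle b,A\pi\rangle=\bigl\langle\pi-\tfrac P2\mathbf 1,Ab\bigr\rangle\le\frac P2\sum_{t=0}^T\|(Ab)_t\|_1=\frac{PD}T.\qquad\blacksquare$$

When $\mathcal S$ is a product of $\ell_1$-balls of radius $\beta$, the fixed point has a simple meaning. In each intermediate period, the ISO solves (2) with

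$$h(\pi)=\bigl\|\pi-\tfrac12(\pi_{t-1}+\pi_{t+1})\bigr\|_\infty.$$

The path is thus an equilibrium among the $\ell_\infty$-regularized ISOs of [12], each centered at the average price of its neighbors in time.

The two corollaries below combine (9) with interpolation inequalities of Landau–Kolmogorov type, which we prove directly.

**Corollary 8 (Square-root law)** *Under Assumption 1, the following holds for every $\beta>0$ and every demand trajectory of size $D$.*

*(i) There are $\beta_i\ge0$ with $\sum_i\beta_i\le\beta$, and a clearing path with $|s_{t,i}|\le\beta_i$ for all $t$ and $i$, such that*

$$\max_i\operatorname{Var}_i(\pi)\le P\sqrt{\frac D{2\beta}}\qquad\text{and}\qquad\max_t\|\pi_t-\pi_{t-1}\|_\infty\le\frac{PD}{2\beta T}.$$

*(ii) There is a clearing path with reserve $\beta$, possibly moving between buses, such that*

$$\sum_{t=1}^T\|\pi_t-\pi_{t-1}\|_\infty\le P\sqrt{D/\beta}.$$

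*Proof.* For item (i), take $\mathcal S=\{\sigma:\sum_i\max_t|\sigma_{t,i}|\le\beta\}$ and set $\beta_i=\max_t|s_{t,i}|$. Fix a bus $i$ and write $x_t=\pi_{t,i}$. In (9), choose $\sigma$ supported on that bus, with $\sigma_{t,i}=\beta\operatorname{sign}(Ax)_t$. This gives

$$C:=\sum_{t=0}^T|(Ax)_t|\le\frac{PD}{\beta T}.$$

By the Cauchy–Schwarz inequality and (8),

$$\operatorname{Var}_i(\pi)^2\le T\sum_{t=1}^T(x_t-x_{t-1})^2=T\bigl\langle x-\tfrac P2,Ax\bigr\rangle\le\frac{TPC}2\le\frac{P^2D}{2\beta}.$$

The increments $x_t-x_{t-1}$, for $t=0,\dots,T+1$, start and end at zero and have total variation $C$. Hence each has absolute value at most $C/2$.

For item (ii), take $\mathcal S=\{\sigma:\|\sigma_t\|_1\le\beta\text{ for all }t\}$. Then (9) gives $C':=\sum_t\|(A\pi)_t\|_\infty\le PD/(\beta T)$. If $D=0$ the price is constant, so let $D>0$.

Interpolate $\pi$ linearly, and extend it by constants outside $[0,T]$. Its derivative jumps by $-(A\pi)_t$ at $t=0,\dots,T$. For $a>0$ and noninteger $\tau$, compare $\pi'(\tau)$ with its average over $[\tau-a,\tau+a]$. That average has norm at most $P/(2a)$, so

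$$\|\pi'(\tau)\|_\infty\le\frac P{2a}+\sum_{t=0}^T\|(A\pi)_t\|_\infty\frac{\max(a-|t-\tau|,0)}{2a}.$$

Integration over $[0,T]$ bounds the sum in (ii) by $PT/(2a)+aC'/2$. Take $a=T\sqrt{\beta/D}$. ■

In item (i), the whole reserve is available in the estimate for each bus, although it is shared among $n$ buses. The split depends on the market and on the forecast.

A physical battery must also be recharged. Taking periods of unit length, let $\mathcal B$ be the set of scalar trajectories with

$$|\sigma_t|\le\beta,\qquad\Bigl|\sum_{j\le t}\sigma_j\Bigr|\le E\quad(0\le t\le T),\qquad\sum_{t=0}^T\sigma_t=0.$$

This describes a lossless battery of power $\beta$ and capacity $2E$ that starts and ends half full. We say that $s$ comes from a *$(\beta,E)$-fleet* if there are shares $\omega_i\ge0$, summing to one, with $(s_{t,i})_t\in\omega_i\mathcal B$ for every $i$. A fleet draws no net energy from outside the market.

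**Corollary 9 (Batteries with limited energy)** *Under Assumption 1, let $\beta,E>0$. Every demand trajectory of size $D$ has a clearing path whose reserve comes from a $(\beta,E)$-fleet and which satisfies*

$$\max_i\operatorname{Var}_i(\pi)\le9PN,\qquad N:=\max\Bigl\{1,\ (D/\beta)^{1/2},\ (DT/E)^{1/3}\Bigr\}.$$

*Proof.* The trajectories of fleets form the convex hull of $n$ copies of $\mathcal B$, one per bus. Apply Theorem 7 to this compact convex set. Fix $i$, and write $x_t=\pi_{t,i}$ and $v_t=x_t-x_{t-1}$. Then

$$\langle\sigma,Ax\rangle\le PD/T\qquad\text{for all }\sigma\in\mathcal B. \tag{10}$$

If $N\ge T$ the claim is trivial. Otherwise, let $w=\lceil T/N\rceil\le2T/N$. Divide $\{1,\dots,T\}$ into at most $\lceil N\rceil\le2N$ consecutive blocks, each of length at most $w$. On each block write

$$\operatorname{sign}v_t=f_t+d_t,$$

where $f$ is the orthogonal projection of the sign sequence onto the affine functions of $t$.

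On a block of length $\ell\ge2$, the diagonal entries of the projection matrix are at most $\frac1\ell+\frac{3(\ell-1)}{\ell(\ell+1)}\le\frac4\ell$. Its rows therefore have Euclidean norm at most $2/\sqrt\ell$, which gives $|f_t|\le2$. Also $\sum|d_t|\le\sqrt\ell\,\|d\|_2\le\ell$. Both conclusions are clear when $\ell=1$.

On each block $f$ is monotone, so its variation there is at most $4$. Summing by parts against $x_t-P/2$, the block contributes at most $\frac P2(2+2+4)=4P$ to $\sum f_tv_t$. Thus

$$\sum_{t=1}^Tf_tv_t\le8PN.$$

Next set $\sigma_0=0$ and $\sigma_t=d_1+\dots+d_t$. On each block, $d$ is orthogonal to $1$ and to $t$. Hence both $\sigma_t$ and $\sum_{j\le t}\sigma_j$ vanish at the end of every block. It follows that $|\sigma_t|\le w/2$ and $|\sum_{j\le t}\sigma_j|\le w^2/4$. So $\sigma\in\theta\mathcal B$, where $\theta=\max\{w/(2\beta),\,w^2/(4E)\}$. By (8) and (10),

$$\sum_{t=1}^Td_tv_t=\langle\sigma,Ax\rangle\le\frac{\theta PD}T\le P\max\Bigl\{\frac D{N\beta},\frac{DT}{N^2E}\Bigr\}\le PN.$$

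Adding the two estimates completes the proof. ■

## 5 Putting the bounds in perspective: a four-bus ring

### 5.1 The network and its prices

Around a loop with one congested line, nodal prices vary linearly with reactance. This is the well-known spring-washer effect; see [1] for the circuit laws behind it. We use it to turn two interleaved supply curves into repeated swings between floor and cap.

Fix an integer $m\ge1$ and numbers $D,\kappa>0$, and set

$$\eta:=\frac1{m+1},\qquad Q:=\frac D{2m},\qquad z:=(-\eta,0,\eta,1).$$

Consider a lossless DC network with lines $12$, $23$, $34$, $41$, of reactances $\eta,\eta,1-\eta,1-\eta$. Only line $41$ is limited, to $\kappa/2$. For net injections $q$, the flow on that line is $z^\top q/2$. The network constraints are therefore

$$\mathbf 1^\top q=0,\qquad|z^\top q|\le\kappa. \tag{11}$$

Define $\pi^0=0$ and, for $k=1,\dots,m$,

$$
\pi^k-\pi^{k-1}=\begin{cases}P\,\dfrac{\eta\mathbf 1+z}{1+\eta}=P\left(0,\frac1{m+2},\frac2{m+2},1\right)&k\text{ odd},\\[2ex] P\,\dfrac{\eta\mathbf 1-z}{1-\eta}=P\left(\frac2m,\frac1m,0,-1\right)&k\text{ even}.\end{cases}
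$$

The fourth component alternates between $0$ and $P$. The other three are nondecreasing in $k$. Moreover $\pi^m_1\le P$, $\pi^m_3\le P$, and $\pi_2^k=(\pi_1^k+\pi_3^k)/2$. Hence every $\pi^k$ lies in $[0,P]^4\cap\operatorname{span}(\mathbf 1,z)$.

At each bus $i\in\{1,3\}$, place generators numbered $0,\dots,m$. Generator $k$ offers the quantity $Q$ at the price $\pi^k_i$. This defines an instance of (1), which we call the *ring with parameters $(m,D,\kappa)$*. Below, $e_i$ is the $i$th coordinate vector.

**Lemma 10 (Prices on the ring)** *Let $0\le k\le m$ and $u=((2k+1)Q+\tau)e_2+d$, where*

$$|\tau|+(m+2)(\|d\|_1+\kappa)<Q.$$

*Then $\partial V(u)=\{\pi^k\}$.*

*Proof.* Write $\pi^k=\alpha\mathbf 1+\nu z$, and choose $\phi\in\{-\kappa,\kappa\}$ with $\nu\phi=-|\nu|\kappa$. Set the total generation at buses 1 and 3 to

$$G_1=u_1+\frac{u_2+u_4}2-\frac{u_4+\phi}{2\eta},\qquad G_3=u_3+\frac{u_2+u_4}2+\frac{u_4+\phi}{2\eta}.$$

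The injections $q=(G_1,0,G_3,0)-u$ satisfy $\mathbf 1^\top q=0$ and $z^\top q=\phi$. Thus they minimize $(\pi^k)^\top q$ subject to (11). For $i\in\{1,3\}$,

$$\bigl|G_i-(k+\tfrac12)Q\bigr|\le\frac{|\tau|}2+\frac{m+2}2(\|d\|_1+\kappa)<\frac Q2.$$

Dispatch the generators of each bus in order, with no shedding. Generator $k$ is then strictly between its bounds at both buses. This dispatch and $\pi^k$ satisfy the optimality conditions of (1).

Any other optimal multiplier $\pi$ satisfies those conditions with the same dispatch. The two partly dispatched generators force $\pi_1=\pi_1^k$ and $\pi_3=\pi_3^k$. Also $\pi^\top q$ must be bounded below on (11), so $\pi\in\operatorname{span}(\mathbf 1,z)$. Since $z_1\ne z_3$, it follows that $\pi=\pi^k$. ■

### 5.2 Sharpness of the two laws

Let $T$ be any positive multiple of $m$, and let only the load at bus 2 move:

$$b_t=(1+2mt/T)\,Q\,e_2,\qquad t=0,\dots,T. \tag{12}$$

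This is an increasing ramp of size $D$. The bounds below hold for all clearing paths, however they are computed.

**Theorem 11 (Unavoidable price variation)** *The following holds for the ramp (12).*

*(i) For any $D>6\beta>0$ there are $m$ and $\kappa$ such that, on the corresponding ring, every clearing path with reserve $\beta$ satisfies*

$$\operatorname{Var}_4(\pi)\ge P\Bigl(\sqrt{\frac D{2\beta}}-2\Bigr).$$

*(ii) Let $m\ge2$, $\kappa<Q/(4(m+2))$ and $E\le DT/(12m)^3$. For any $\beta$, every clearing path whose reserve comes from a $(\beta,E)$-fleet satisfies*

$$\max_i\operatorname{Var}_i(\pi)\ge mP/4.$$

*Proof.* Put $\varrho:=Q/(m+2)=D/(2m(m+2))$.

For item (i), let $m\ge1$ be the largest integer with $2m(m+2)\beta<D$. Then $\beta<\varrho$, and we choose $0<\kappa<\varrho-\beta$. At time $t=kT/m$, Lemma 10 with $\tau=0$ and $d=-s_t$ forces $\pi_t=\pi^k$. Hence $\operatorname{Var}_4(\pi)\ge mP$. By maximality of $m$,

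$$(m+2)^2>(m+1)(m+3)\ge D/(2\beta),$$

which proves the claim.

For item (ii), let $W=\max_i\operatorname{Var}_i(\pi)$. We may assume $W\le mP$. For $k=0,\dots,m-1$, let $I_k$ be the set of integers $t$ with $0\le t-kT/m\le T/(4m)$. These intervals are disjoint, and each has at least $T/(4m)$ elements.

For $t\in I_k$, Lemma 10 with $0\le\tau\le Q/2$ shows that $\pi^k\in\partial V(b_t\pm\frac\varrho4e_4)$. Monotonicity, applied with both signs, gives

$$\frac\varrho4\,|\pi_{t,4}-\pi^k_4|\le-s_t^\top(\pi_t-\pi^k). \tag{13}$$

The partial sums of $(s_{t,i})_t$ are bounded by $\omega_iE$. Summation by parts therefore yields

$$\Bigl|\sum_{t\in I_k}s_{t,i}(\pi_{t,i}-\pi^k_i)\Bigr|\le\omega_iE\,(2P+W_{i,k}),$$

where $W_{i,k}$ is the variation of the $i$th price within $I_k$. Set $\delta_k:=\min_{t\in I_k}|\pi_{t,4}-\pi_4^k|$. Summing (13) over all the intervals, we obtain

$$\frac{\varrho T}{16m}\sum_k\delta_k\le E(2mP+W)\le3EmP.$$

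Since $m+2\le2m$, this implies

$$\sum_k\delta_k\le\frac{192\,Em^4P}{DT}\le\frac{mP}9.$$

The values $\pi^k_4$ alternate between $0$ and $P$, so

$$W\ge(m-1)P-2\sum_k\delta_k\ge\frac{mP}2-\frac{2mP}9\ge\frac{mP}4.\qquad\blacksquare$$

Item (i) matches Corollary 8(i) up to the additive term $2P$. In the worst case, stabilizing every price of an arbitrarily large network is thus essentially no harder than stabilizing one price on four buses.

For item (ii), take $E=DT/(12m)^3$ and $\beta\ge D$. Then $N=12m$ in Corollary 9, and the lower bound is $PN/48$. Together with item (i), this shows that neither exponent in that corollary can be lowered. The rings are worst-case examples: they have $2m+2$ generators, a reactance ratio of $m$, and one tight line.

## Concluding Remarks

In convex markets with capped prices and fixed price bids, the reserve behind the regularization of [12] can stabilize all nodal prices at once, with bounds that do not depend on the network. A fixed penalty cannot achieve a network-independent sensitivity, whereas a band around the previous price does, at the cost of one linear program per period for the market (1). With a forecast, the worst-case variation follows a square-root law in the power of the reserve and a cube-root law in its energy.

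Three questions remain open. First, the best causal sensitivity valid for all $n$ lies between $P/\beta$ and $2P/\beta$, and we have not determined it. Second, Theorem 7 is an existence result, and we do not know a polynomial-time method for finding its path. Third, bids were treated as data. How strategic agents would respond to a price band over many periods is an equilibrium problem that our results do not address.
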